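# Limits of ACK/NACK Rate Assignment with Sharp Decoding Thresholds in Slow Jakes Fading: A Transition at the Nyquist Crossing Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how far the pursuit learning rate assignment of Haleem and Chandramouli can be improved in slow Rayleigh fading. We fix a finite set of at least two rates, each decoded exactly when the SINR reaches its threshold. Let $\varepsilon\to0$ be the normalized Doppler frequency, and let $\Lambda$ be the threshold crossing rate of the SINR divided by its Nyquist rate. With its best parameters, pursuit loses throughput $\Theta(\sqrt\varepsilon)$. If $\Lambda<1$, no policy using only ACK/NACK feedback improves on this by more than a constant factor. If $\Lambda>1$, the least loss in Jakes fading is $\sqrt\varepsilon\exp(-\Theta(\sqrt{\ln(1/\varepsilon)}))$. Pursuit can then be beaten by an unbounded factor, but the exponent $1/2$ is optimal for every rate set. With a flat Doppler spectrum and $\Lambda>1$, the exponent itself can be improved.**

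***Index Terms*— adaptive rate assignment, pursuit learning, Jakes fading, level crossings, lower bounds.**

## I. Introduction

A TRANSMITTER that receives only ACK/NACK signals learns that the channel has improved by trying a higher rate and risking a frame. Haleem and Chandramouli [1] organize such trials with the discretized pursuit algorithm of [2], giving every rate a minimum selection probability. Their theorems concern a static channel. They raise the question of the throughput lost in tracking a varying channel, and study it by simulating Jakes' model [3].

Trying a higher rate with probability $B$ costs about $B$ per frame, and late detection costs about $\varepsilon/B$. This suggests a loss of order $\sqrt\varepsilon$. The same balance underlies lower bounds for switching bandits [4], where changes arrive without warning. Jakes fading, however, is band-limited, and its exact past determines its future. A transmitter might therefore forecast each threshold crossing from the earlier ones.

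Earlier analyses leave this possibility open. Rate selection from ACK/NACK signals is treated in [5] for Markov fading and in [6] as a structured bandit problem. The lower bounds of [7] use smooth rewards assembled from independent local bumps, which are not band-limited. The closest converse known to us is that of Bardou and Thiran [8], who prove positive average regret for band-limited Gaussian rewards observed in noise. They point out that their bound vanishes for noiseless observations above the Nyquist rate. Our observations are noiseless but quantized, and we seek the dependence of the loss on the fading speed.

For a finite rate set with sharp decoding thresholds, we show that the answer depends on whether crossings are more frequent than Nyquist samples. Below that rate, forecasting gains at most a constant factor. Above it, the best gain in Jakes fading is $\exp(\Theta(\sqrt{\ln(1/\varepsilon)}))$. The gain is limited by the singular edges of the Doppler spectrum, which make long stretches with few crossings fairly likely.

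Several ideas are borrowed. Recovering band-limited signals from crossings is classical [9]. Our concentration argument follows the stability and isoperimetry method of [10]. The effect of a spectral singularity on long stretches without crossings is known from persistence problems [11]. Bounding differential entropy through a Jacobian and Bézout's theorem follows work on noncoherent capacity [12].

Section II gives the model and the algorithms, and Section III proves the bounds. Section IV evaluates the criterion on examples. Section V concludes.

## II. Fading Model and Rate Selection

Time is measured in units of $1/(2\pi f_D)$, where $f_D$ is the Doppler frequency. Frame $n$ is sent at time $n\varepsilon$, and we put $L=\ln(1/\varepsilon)$.

The channel gain is $h=X+\mathrm iY$, where $X,Y$ are independent centered real stationary Gaussian processes with spectral density $S/2$. Here $S$ is an even probability density on $(-1,1)$ such that, for some $0<\beta\le1$,
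$$c(1-\omega^2)^{\beta-1}\le S(\omega)\le C(1-\omega^2)^{\beta-1}.\tag{1}$$
Jakes' spectrum $1/(\pi\sqrt{1-\omega^2})$ has $\beta=1/2$, and the flat spectrum has $\beta=1$. The signal to interference plus noise ratio (SINR), normalized to mean one, is $\gamma=|h|^2$.

Fix $r\ge2$ rates $0<R_1<\dots<R_r$ and thresholds $0<\theta_1<\dots<\theta_r$. The *state* is $Q(t)=\#\{i:\theta_i\le\gamma(t)\}$, and $Q_n=Q(n\varepsilon)$. Frame $n$, sent at rate $R_i$, is acknowledged exactly when $i\le Q_n$. Thus the frame error curves of [1] are idealized as steps.

A *policy* chooses each rate from past feedback and an independent random seed. It may know all model parameters and have unlimited memory. Its *loss* is the long-run average expected shortfall from the ideal throughput $R_{Q_n}$, with $R_0=0$. Our lower bounds hold for the lower limit of these averages and our upper bounds for the upper limit. Let $\mathrm{Loss}^*(\varepsilon)$ be the infimum over policies.

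A frame with positive shortfall is a *mistake*. The loss is within constant factors of the frequency of mistakes. A *probe* is a frame sent at a rate above $R_1$.

A *crossing* is a time at which $\gamma=\theta_i$ for some $i$. The spectrum of $\gamma$ lies in $[-2,2]$, so its Nyquist rate is $2/\pi$. With $\sigma^2=\int\omega^2S(\omega)d\omega$, Rice's formula [13] gives the crossing rate $\lambda$ and its ratio $\Lambda$ to the Nyquist rate:
$$\lambda=\frac{2\sigma}{\sqrt\pi}\sum_i\sqrt{\theta_i}\,e^{-\theta_i},\qquad\Lambda=\frac{\pi\lambda}2.\tag{2}$$

The pursuit algorithm [1] has parameters $M,N\ge1$ and $0\le B\le1/r$. It selects rates uniformly until each has been used $M$ times. Thereafter it scores $R_i$ by its average throughput over its last $M$ uses. The rate with the highest score is the *leader*, with ties going to the lowest index. After every frame, each other selection probability $p_i$ becomes $\max\{p_i-1/N,B\}$, and the leader receives the remainder.

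### A. Pseudocode of the forecasting algorithm

A *scan* sends $r$ consecutive frames, one at each rate, and outputs the number of ACKs. The algorithm has a memory length $T$, a tolerance $w$, and periods $k_1,k_2>r$, with $k_2$ dividing $k_1$. Scans starting at multiples of $k_1$ are called *regular*.

The *record* at integer time $j$ consists of the outputs of the regular scans contained in $[j-T,j]$. A table assigns a forecast $\hat\gamma_j$ to each record. The table and the parameters are specified in the proof of Theorem 4.

**Repeat** for every frame $n\ge0$ not occupied by a scan in progress:

1) If $k_1$ divides $n$, start a scan.
2) Otherwise, put $j=\lfloor n\varepsilon\rfloor$. If $k_2$ divides $n$ and $|\hat\gamma_j(n\varepsilon)-\theta_i|\le2w$ for some $i$, start a scan.
3) Otherwise, transmit at rate $R_{\max\{1,q\}}$, where $q$ is the latest scan output.

**End Repeat**

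## III. Throughput Loss of Adaptive Rate Assignment

Positive constants $c,C$ may depend on $S$, the rates, the thresholds and the fixed parameters of a lemma. They never depend on the policy or on $\varepsilon$, which is taken sufficiently small.

We use two standard Gaussian facts [14]. Write $\|g\|$ for the Cameron–Martin norm. The Cameron–Martin formula is
$$EF(h)=E\big[F(h+g)e^{-\langle h,g\rangle-\|g\|^2/2}\big],\tag{3}$$
where $\langle h,g\rangle$ is linear in $g$ and has law $\mathcal N(0,\|g\|^2)$. By Cauchy–Schwarz it implies
$$\Pr\{h\in\mathcal E\}\ge e^{-\|g\|^2}\Pr\{h+g\in\mathcal E\}^2.\tag{4}$$
*Isoperimetry* says that if $\Pr\{h\in\mathcal A\}\ge c$, then outside probability $Ce^{-x^2/4}$ we can write $h=\tilde h+g$ with $\tilde h\in\mathcal A$ and $\|g\|\le x$.

For our channel, $g(t)=\int_{-1}^1e^{\mathrm i\omega t}\psi(\omega)d\omega$ has $\|g\|^2=2\int|\psi|^2/S$. These functions are dense in $C^1[0,1]$, so every open ball of that space has positive probability.

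One ball will be used repeatedly. Let $a_0=\frac1{10}\min_{i\ne2}|\sqrt{\theta_i}-\sqrt{\theta_2}|$. Let $U$ be the $C^1[0,1]$ ball of radius $a_0/100$ about $\sqrt{\theta_2}+a_0(t-\frac12)$. Even in the ball of twice this radius, $\mathrm{Re}\,h\ge|h|/2$ and $a_0/2\le|h|'\le2a_0$. The state is then 1 before a time $\tau\in(0.4,0.6)$ and 2 afterwards.

### A. Concentration of crossing counts

The first two lemmas hold uniformly over a wider class $h=X+\mathrm iY+f$. Here $X,Y$ are independent centered stationary Gaussian processes of variance $1/2$, with spectra in $[-1,1]$ and $\mathrm{Var}\,X',\mathrm{Var}\,Y'\ge\sigma^2/4$. The function $f$ is deterministic, and it and all its derivatives are bounded by one constant. In this class $\gamma(t)$ has density at most 1, and $h'(t)$ is independent of $h(t)$.

For a unit interval $I$, let $n_I$ be its number of crossings and let $m_I=1+\max_I(|h|+|h'|+|h''|)$. Call $I$ *$u$-fragile* if, at some point of $I$ and for some $i$, both $|\gamma-\theta_i|\le u$ and $|\gamma'|\le u$.

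*Lemma 1:* All moments of $m_I$ and $n_I$ are bounded. The probability that $I$ is $u$-fragile is at most $Cu^{1/2}$. The probability that $I$ contains two crossings within distance $x$ is at most $Cx^{1/4}$.

*Proof:* Since $\max_I|h^{(k)}|\le\int_I(|h^{(k)}|+|h^{(k+1)}|)$, each moment of this maximum is bounded uniformly in $k$. Hence $E\max_I|\gamma^{(k)}|\le C2^k$. If $\gamma-\theta_i$ has $k$ zeros in $I$, its modulus at the midpoint is at most $\max_I|\gamma^{(k)}|/k!$. The density bound and Markov's inequality give this event probability at most $C2^k/\sqrt{k!}$. This proves the moment bounds.

Outside probability $Cu$ we have $m_I^2\le u^{-1/8}$. Fragility then forces $|\gamma-\theta_i|,|\gamma'|\le3u^{7/8}$ at a point of a grid of spacing $u$. Given $h(t)$ with $\gamma(t)\ge\theta_1/2$, the variable $\gamma'(t)$ is Gaussian with variance at least $c$. For small $u$, a union bound gives $Cu^{-1}u^{7/4}$.

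Two crossings within distance $x$ force either $m_I^2x\ge c$ or, by Rolle's theorem, $(m_I^2x)$-fragility. Splitting at $m_I^2=x^{-1/2}$ gives the last claim. ■

Let $J$ be a union of $\ell$ consecutive unit intervals. Suppose that both spectral measures give mass at most $C\ell^{-\beta}$ to every interval of length $1/\ell$, as holds under (1). Then
$$\sum_{I\subset J}\max_I(|g|+|g'|)^2\le C\ell^{1-\beta}\|g\|^2.\tag{5}$$
Indeed, the real and imaginary parts of $g,g',g''$ have the form $\int e^{\mathrm i\omega t}\varphi\,d\mu$, with $\mu$ a spectral measure and $\int|\varphi|^2d\mu\le\|g\|^2$. Majorize the indicator of $J$ by a Fejér kernel. The squared $L^2(J)$ norm of each part is then at most
$$C\ell\iint_{|\omega-\omega'|\le1/\ell}|\varphi(\omega)\varphi(\omega')|\,d\mu\,d\mu\le C\ell^{1-\beta}\|g\|^2.$$
Sobolev's inequality on each $I$ yields (5).

*Lemma 2:* Under this spectral condition, suppose that $J$ has at most $\kappa\ell$ crossings in expectation. For every $\kappa'>\kappa$ and every $p$, it has more than $\kappa'\ell$ crossings with probability at most $C_p\ell^{-p}$.

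*Proof:* Take $\ell$ large, $y=\ell^{\beta/30}$, $u=y^{-6}$ and $\kappa<\kappa''<\kappa'$. Let $\mathcal A$ consist of the paths having, in $J$, at most $\kappa''\ell$ crossings, at most $\ell y^{-2}$ unit intervals that are $u$-fragile, and all $m_I\le y$. Lemma 1 and Markov's inequality give $\Pr(\mathcal A)\ge c$.

By isoperimetry and Lemma 1, outside probability $C_p\ell^{-p}$ we have $h=\tilde h+g$ with $\tilde h\in\mathcal A$ and $\|g\|\le y$, and also $n_I(h)\le y$ for all $I$.

Discard the intervals that are fragile for $\tilde h$ or on which $\max(|g|+|g'|)\ge u/(10y)$. By (5) there are at most $C\ell y^{-2}$ of them, so they contain at most $C\ell/y$ crossings of $h$. On the others, $\tilde\gamma=|\tilde h|^2$ satisfies $|\gamma-\tilde\gamma|<u$ and $|\gamma'-\tilde\gamma'|<u$.

Consider a maximal run of retained intervals. Every solution of $\gamma=\theta_i$ lies in a component of $\{|\tilde\gamma-\theta_i|\le u\}$. On such a component $|\tilde\gamma'|>u$, so $\gamma$ is strictly monotone. Unless the component meets an end of the run, it contains a solution of $\tilde\gamma=\theta_i$. Thus $h$ has at most $2r$ more crossings than $\tilde h$ per run. Its total is at most $\kappa''\ell+C\ell/y<\kappa'\ell$. ■

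*Lemma 3:* For the channel of Section II and any $\lambda'<\lambda$, there is $d>0$ with the following property. For large integers $\ell$, outside probability $e^{-c\ell^\beta}$, the interval $[5d,\ell-5d]$ contains at least $\lambda'\ell$ points $\tau$, mutually at least $5d$ apart, such that
$$Q(\tau-d)\ne Q(\tau+d),\qquad\big||h(\tau\pm d)|-\sqrt{\theta_i}\big|\ge d^2\quad\text{for all }i.\tag{6}$$

*Proof:* Call a crossing *firm* if no other crossing is within $5d$ and (6) holds with $2d^2$ in place of $d^2$. By Lemma 1, almost surely $\gamma'\ne0$ at every crossing, so each crossing is firm for all small $d$. Fix $\lambda''\in(\lambda',\lambda)$ and choose $d$ so that firm crossings have intensity above $\lambda''$.

Their number in $[5d,\ell-5d]$ never exceeds $\ell/(5d)$. It therefore exceeds $\lambda''\ell$ with probability at least $c$. Apply isoperimetry to this event with radius $c'\ell^{\beta/2}$. By (5), the perturbation exceeds $d^2$ on at most $Cc'^2\ell$ unit intervals. Each of these spoils (6) for boundedly many points. A small $c'$ leaves at least $\lambda'\ell$ points. ■

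### B. Prediction above and entropy below the Nyquist rate

*Lemma 4:* Let $\lambda'>2/\pi$ and $d>0$. There is an integer $k$ such that the following holds for large $T$. Let $Z\subset(-T,0)$ be $d$-separated, with at least $\lambda'T/k$ points interior to each of the $k$ equal parts of $[-T,0]$. If $g$ is entire, $|g(z)|\le Ae^{2|\mathrm{Im}\,z|}$ for $|z|\le T$, and $|g|\le\delta$ on $Z$, then
$$\max_{[0,1]}|g|\le Ae^{-cT}+\delta e^{CT}.$$

*Proof:* Let $\Gamma$ be the Green function of the disc with diameter $[-1,\eta]$, where $0<\eta<1$. For real $x$,
$$\Gamma(0,x)=\ln\left|\frac{2\eta-(1-\eta)x}{(1+\eta)x}\right|.$$
Its integral over $[0,\eta]$ is $O(\eta)$. As $\eta\to0$, we have $\Gamma(0,-\eta y)\to\ln(1+2/y)$, whose integral over $y>0$ diverges. By Fatou's lemma we can fix $\eta$, and then $k$, so that
$$\frac{\lambda'}k\sum_{j=1}^k\Gamma(0,-j/k)>\frac2\pi\int_{-1}^\eta\Gamma(0,x)\,dx.\tag{7}$$

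Dilate the disc by $T$. Let $b$ be its Blaschke product with zeros $Z$. Let $O$ be analytic and zero-free, with $\ln|O|$ the harmonic extension of the boundary values $2|\mathrm{Im}\,z|$. The Laplacian of $2|\mathrm{Im}\,z|$ is four times length measure on the real axis. Hence, for $t\in[0,1]$,
$$\ln|O(t)b(t)|=\frac{2T}\pi\int_{-1}^\eta\Gamma(t/T,x)\,dx-\sum_{z\in Z}\Gamma(t/T,z/T)\le-cT.$$
The inequality uses (7), continuity at $t/T=0$, and monotonicity of $\Gamma(t/T,\cdot)$ on $[-1,0)$.

Order $Z$ as $z_1<\dots<z_n$, and let $b_j$ be $b$ without its $j$th factor. Since $i!\ge x^ie^{-x}$ for $x>0$,
$$|b_j(z_j)|\ge(d/2T)^{n-1}(j-1)!\,(n-j)!\ge e^{-4T/d}.$$
Also $1\le|O|\le e^{2T}$. The interpolant $p=\sum_j(g/O)(z_j)\,b_j/b_j(z_j)$ is therefore bounded by $\delta e^{CT}$. The maximum principle gives $|g/O|\le A$, and then $|g/O-p|\le(A+\sup|p|)|b|$. Multiply by $|O(t)|$. ■

The next lemma says that below the Nyquist rate, a state change carries on average $L-O(1)$ nats. Up to the constant, this is as much as in a Poisson process.

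*Lemma 5:* Let $\Lambda<1$ and $p_\varepsilon=\Pr\{Q_0\ne Q_1\}$. For every $K$, the Shannon entropy satisfies
$$H(Q_1,\dots,Q_K)\ge K(p_\varepsilon L-C\varepsilon).$$

*Proof:* We work with a periodic approximation. Fix $\varepsilon$ and let $P=K'\varepsilon$, with integer $K'\to\infty$. Put $m=\lfloor P/2\pi\rfloor-1$, $D=4m+1$ and $z=e^{2\pi\mathrm it/P}$.

Let $X$ be a real stationary Gaussian combination of the $z^k$ with integer $|k|\le m$. Let $Y$ be an independent one with half-integer $|k|<m$. Give each coefficient a variance proportional to the $S$-mass within $\pi/P$ of its frequency, normalized to total $1/2$ for each process. All these variances are at least $c/D$.

Lemma 1 applies to this model, and Lemma 2 applies for $\ell\le2P$. Its finite-dimensional laws converge to those of the channel. By Rice's formula its crossing rate tends to $\lambda$.

Both $(X,Y)$ and $\gamma=X^2+Y^2$ lie in real spaces of dimension $D$, the latter being the trigonometric polynomials of degree at most $2m$. On both, take the squared norm to be $D$ times the mean square. Any $D$ equally spaced samples are then orthonormal coordinates for $\gamma$. Write $\mathrm{ent}$ for differential entropy. The variance bound gives $\mathrm{ent}(X,Y)\ge-CD$.

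*Step 1: $\mathrm{ent}(\gamma)\ge-CD$.* The polynomials $x=z^mX$ and $y=z^{m-1/2}Y$ have degrees $2m$ and $2m-1$. In monomial bases, the derivative of $(X,Y)\mapsto\gamma$ is $(u,v)\mapsto2(xu+zyv)$. Expanding its determinant $\mathcal J$ along the top coefficient leaves the Sylvester determinant of $x$ and $zy$. The product of the roots of $x$ has modulus one, so
$$|\mathcal J|=2^D|x_{2m}|^{2m+1}\prod_{x(\zeta)=0}|y(\zeta)|.\tag{8}$$

A complex linear form $W$ in centered real Gaussians satisfies $E\ln|W|\ge\frac12\ln E|W|^2-C$. For a fixed $\zeta$ with $|\zeta|=e^s$, the variance bound therefore gives
$$E\ln|x(\zeta)|\ge2ms^+-\tfrac12\ln(1+D|s|)-C.\tag{9}$$
The same holds for $y$ with $2m-1$ in place of $2m$.

Let $\mu(s)$ be the mean of $\ln|x|$ on the circle of radius $e^s$, and put $s_\zeta=\ln|\zeta|$ for each root. Then $|E\mu(0)|\le C$. For $s\ge0$, Jensen's formula gives
$$\mu(0)=\ln|x_{2m}|+\sum_\zeta s_\zeta^+,\qquad\sum_\zeta\min\{s,s_\zeta^+\}=2ms-\mu(s)+\mu(0).$$
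By (9), the last sum has expectation at most $C+\frac12\ln(1+Ds)$. The roots are symmetric under $\zeta\mapsto1/\bar\zeta$. Taking $s=2^k/D$ shows that the expected number with $D|s_\zeta|\ge2^k$ is at most $CD(k+1)2^{-k}$. Summing over $k\ge0$ gives $E\sum_\zeta\ln(1+D|s_\zeta|)\le CD$.

Now condition on $x$ in (8) and apply (9) to $y$:
$$E\ln|\mathcal J|\ge2E\ln|x_{2m}|+(2m-1)E\mu(0)-CD\ge-C'D.$$
By Bézout's theorem, a quadratic map of $\mathbb R^D$ to itself has at most $2^D$ regular preimages of any point. A change of variables gives
$$\mathrm{ent}(\gamma)\ge\mathrm{ent}(X,Y)+E\ln|\mathcal J|-D\ln2\ge-CD.$$

*Step 2: sampling points adapted to the states.* Let $\mathbf Q$ be the state sequence over one period. A *node* is a frame time $s$ with $Q(s)\ne Q(s+\varepsilon)$. Almost surely each node has a crossing in $(s,s+\varepsilon)$.

Put $a=P/D$. Then $1/a\to2/\pi>\lambda$, so by Lemma 2 the probability of at least $D$ nodes tends to zero. In that event discard all nodes. The retained number $n$ satisfies $En=K'(p_\varepsilon+o(1))$.

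Take a grid $(k+\upsilon)a$, $k\in\mathbb Z/D$, on the circle of length $P$. One at a time, assign each node to the first free grid point at or after it. Replace every occupied grid point by its node. This produces points $t_k=(k+\upsilon-d_k)a$ with $d_k\ge0$. We claim that $\upsilon\in[0,1)$ can be chosen as a function of $\mathbf Q$ so that
$$E\sum_kd_k^2\le CP,\qquad E\sum_{j<k}\ln^+\frac a{\mathrm{dist}(t_j,t_k)}\le CP.\tag{10}$$

A maximal cluster of $i$ occupied grid points receives all its nodes from an arc of length $ia$. So, whatever $\upsilon$ is, a node displaced by at least $\xi$ lies in an interval with integer endpoints, of some length $\ell\in[\xi,2P]$, having at least $(\ell-3)/a$ crossings. By Lemma 2, a given unit interval contains such a node with probability at most $C_p\sum_{\ell\ge\xi}\ell^{1-p}$. Lemma 1 and Cauchy–Schwarz give the first bound in (10).

For the second, pairs of grid points contribute zero. Each node's total contribution against all grid points has mean 2 over $\upsilon$, so some $\upsilon$ makes these contributions sum to at most $2D$. Finally, two nodes at distance $\xi$ have distinct crossings within $2\xi$. Lemma 1 and Cauchy–Schwarz bound the expected contribution of node pairs by $CP$.

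The linear map from the grid samples of $\gamma$ to $(\gamma(t_k))_k$ has absolute determinant
$$V=\prod_{j<k}\frac{|\sin(\pi(t_j-t_k)/P)|}{|\sin(\pi(j-k)/D)|}.$$
Let $F(x)=\ln|\sin(\pi x/D)|$. For integer $0<|i|<D/2$ and real $e$,
$$F(i+e)-F(i)-eF'(i)\ge-\frac{Ce^2}{i^2}-\mathbf 1_{\{|e|>|i|/2\}}\left(\ln|i|+\ln^+\frac1{\mathrm{dist}(i+e,D\mathbb Z)}\right).$$
For $|e|\le|i|/2$ this is Taylor's theorem. Otherwise it follows from $|F'(i)|\le1/|i|$ and $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$.

Sum over pairs, with $i\equiv j-k$ and $e=d_k-d_j$. The linear terms cancel because $F'$ is odd and $D$-periodic. The terms $e^2/i^2$ total at most $C\sum d_k^2$. So do the terms $\ln|i|$, which occur only for $|i|<2\max\{d_j,d_k\}$. Thus (10) gives $E\ln V\ge-CP$.

*Step 3: entropy of the states.* For a real random variable $W$ and any constants $b$ and $w>0$, comparison with a Laplace density gives
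$$\mathrm{ent}(W)\le\ln(2w)+E|W-b|/w.$$
Apply this to each $\gamma(t_k)$ conditionally on $\mathbf Q$. At a node, take $w=\varepsilon$ and let $b$ be a threshold separating its two states, so that $|\gamma(t_k)-b|\le\varepsilon\max_{[t_k,t_k+\varepsilon]}|\gamma'|$. At the other points take $w=1$ and $b=0$. By Lemma 1,
$$\mathrm{ent}(\gamma\mid\mathbf Q)\le-L\,En+CP-E\ln V\le-L\,En+C'P.$$
Since $\mathbf Q$ is a function of $\gamma$, Step 1 yields
$$H(\mathbf Q)=\mathrm{ent}(\gamma)-\mathrm{ent}(\gamma\mid\mathbf Q)\ge K'\big(p_\varepsilon L-C\varepsilon-o(1)\big).$$
By stationarity, $H(\mathbf Q)$ is at most $\lceil K'/K\rceil$ times the entropy of $K$ consecutive states of the periodic model. As $K'\to\infty$, that entropy converges to $H(Q_1,\dots,Q_K)$. ■

### C. Asymptotic theorems

All results below concern the model of Section II. Theorem 1 finds the order of the loss of pursuit. Theorem 2 shows that this order is optimal when $\Lambda<1$. Theorem 3 limits the possible gain for every rate set, and Theorem 4 attains a gain of the same form when $\Lambda>1$.

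*Theorem 1:* Pursuit with $M=N=1$ and $B=\sqrt\varepsilon$ has loss at most $C\sqrt\varepsilon$. For all choices of $M,N,B$, its loss is at least $c\sqrt\varepsilon$.

*Proof:* Take $M=N=1$ and $B=\sqrt\varepsilon$. After a state change, all rates are tried within $r/B$ frames in expectation. From then until the next change, a mistake has probability at most $(r-1)B$. Since $p_\varepsilon\le\lambda\varepsilon$, mistakes have frequency at most $rB+\lambda\varepsilon(1+r/B)\le C\sqrt\varepsilon$.

Now take arbitrary parameters. The initial phase has an almost surely finite length that is independent of $h$. Consider a later unit interval on which the shifted path lies in $U$, and condition on $h$. Let $n_0$ be its first frame in state 2, and let $k=\lfloor1/(10\varepsilon)\rfloor$.

Continue the algorithm fictitiously as if the state remained 1, and put $\pi_n=1-p_1(n)$. From frame $n_0-3k$ on, the score of $R_1$ cannot decrease and the other scores cannot increase. Until $R_1$ leads, $\pi_{n+1}=\min\{\pi_n+1/N,1-B\}$. Afterwards $\pi_n$ is nonincreasing. It follows that $\pi_n/(n-n_0+3k)$ is nonincreasing for $n>n_0-3k$.

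Thus $\pi_n\ge\pi_{n_0}/2$ in the $k$ frames before $n_0$, where every probe is a mistake. Also $\pi_n\le2\pi_{n_0}$ in the next $k$ frames. There the real and fictitious runs agree until the first probe, and every frame before that probe is a mistake. The expected number of mistakes is therefore at least
$$\tfrac12E\big[k\pi_{n_0}+\min\{k,\lfloor1/(4\pi_{n_0})\rfloor\}\big]\ge c\sqrt k.$$
Since $\Pr(U)>0$, the loss is at least $c\sqrt\varepsilon$. ■

*Theorem 2:* If $\Lambda<1$, every policy has loss at least $c\sqrt\varepsilon$.

*Proof:* We use the policy to compress the state sequence. In frames $1,\dots,K$, let $W$ count the mistakes and $n$ the state changes. Call a change from state 1 to state 2 *special*, and let $n_1$ count these. Then $En\le Kp_\varepsilon\le\lambda K\varepsilon$. Since $\Pr(U)>0$, also $En_1\ge cK\varepsilon$ for large $K$.

Give the decoder the random seed. Describe $Q_1$, $n$, $W$, the list of successive states, and the times of all nonspecial changes. Each special change is described by two further integers, as follows.

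Suppose the decoder has reached the start of a run in state 1 that is followed by state 2, beginning at an unknown frame $t$. It simulates the policy as if state 1 continued, and lists the resulting probes. Let $A$ be the number of probes in the actual run. Let $t'$ be the earliest of the $(A+1)$th listed probe, the next change after $t$, and frame $K+1$. That next change is nonspecial, so its time is known. Hence $A$ and $A'=t'-t\ge0$ determine $t$.

The $A$ probes are mistakes. So are the $A'$ frames $t,\dots,t'-1$, which use $R_1$ in state 2. All $2n_1$ integers therefore sum to at most $W$. Since the seed is independent of the states,
$$H(Q_1,\dots,Q_K)\le C\ln K+E\left[n\ln(r+1)+\ln\binom K{n-n_1}+\ln\binom{W+2n_1}{2n_1}\right].$$
For $x>0$ we have $\ln\binom ji\le jx-i\ln x$. Use $x=\varepsilon$ in the first binomial and $x=b\sqrt\varepsilon\le1$ in the second, with a constant $b>1$. This gives
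$$H(Q_1,\dots,Q_K)\le C\ln K+CK\varepsilon+Kp_\varepsilon L+b\sqrt\varepsilon\,EW-2cK\varepsilon\ln b,$$
where $c,C$ do not depend on $b$.

The term $Kp_\varepsilon L$ cancels against Lemma 5. For a sufficiently large $b$ we obtain $\liminf_KEW/K\ge\sqrt\varepsilon/b$. ■

*Theorem 3:* For every value of $\Lambda$, every policy has loss at least $\sqrt\varepsilon\,e^{-CL^\beta}$.

*Proof:* We find an event on which the next crossing can be moved without altering any past state. Put $T=25L$, $\ell=\lceil T^{\beta/2}\rceil$ and $u=T^{-3}$. Place the time origin at any frame sent at least $2T$ after the start. Let $W$ count the mistakes in $(0,1]$. It suffices to prove $EW\ge\varepsilon^{-1/2}e^{-CL^\beta}$.

*Step 1: a stretch with few crossings.* Let $\mathcal E$ be the event that no frame time is a crossing and the following hold.

(a) $h\in U$.

(b) Each interval $I=[j,j+1]$, $j\in\mathbb Z$, meeting $[-2T,1]$ has $m_I\le T$ and is not $u$-fragile.

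(c) Each block $[-(j+1)\ell,-j\ell]\subset[-2T,0]$, $j\in\mathbb Z$, has at most $\ell/50$ crossings.

(d) Every frame time $s\le-T$ has $\big||h(s)|-\sqrt{\theta_i}\big|>\varepsilon^2/s^2$ for all $i$.

We shift the channel by a function concentrated at the band edge,
$$f(t)=AT\int_{1-1/T}^1e^{\mathrm i\omega t}d\omega.$$
It and all its derivatives are bounded by $A$, and $|f|\ge A/2$ on $[-2T,0]$. By (1), $\|f\|^2\le CA^2T^\beta$. For large $A$, Rice's formula bounds the crossing intensity of $h+f$ on $[-2T,0]$ by
$$C(1+A)e^{-(A/2-\sqrt{\theta_r})^2}.$$
Fix $A$ so that this is at most $1/100$.

For $h+f$, conditions (b) and (c) hold with probability tending to one, by Lemmas 1 and 2. Condition (d) fails with probability at most $C\sum_s\varepsilon^2/s^2\le C\varepsilon$. Condition (a) has probability at least $c$, because $f\to Ae^{\mathrm it}$ in $C^1[0,1]$. Now (4) gives
$$\Pr(\mathcal E)\ge e^{-CL^\beta}.\tag{11}$$

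*Step 2: a perturbation that the past does not reveal.* Let $q$ be the sequence of states of all frames up to time 0, for some path in $\mathcal E$. Let $Z$ contain both times of every pair of consecutive frames in $[-T-2,0]$ with different states. This set depends only on $q$.

By (c) there is an injection $\zeta$ from $Z$ into the negative multiples of $2\pi$ with $|\zeta(s)-s|\le2\ell$. Fix one for each $q$, and set
$$v_0(t)=\sin(t/2)\prod_{s\in Z}\frac{t-s}{t-\zeta(s)}.$$
This entire function has exponential type $1/2$ and satisfies
$$\sup_{\mathbb R}|v_0|\le e^{C\ell\ln T},\qquad\min_{[1/4,1]}v_0\ge e^{-C\ell\ln T}.\tag{12}$$
For the upper bound, at most one $\zeta(s)$ is at distance less than $\pi$ from $t$, and its factor times the sine is $O(\ell)$. Every other factor has modulus at most $1+2\ell/|t-\zeta(s)|$. As $|Z|\le CT$, a harmonic sum gives the claim.

For the lower bound, all factors are positive, with reciprocals at most $1+2\ell/|t-s|$. There are $O(\ell)$ points with $|s|\le4\ell$, each contributing at most $1+8\ell$. The others have $|t-s|\ge|\zeta(s)|/2$, so a harmonic sum applies again.

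With $k=\lceil4L\rceil$, define
$$v_q(t)=\frac{T^{-5}v_0(t)}{\sup_{\mathbb R}|v_0|}\left(\frac{\sin(t/2k)}{t/2k}\right)^k.$$
Its type is at most 1, so Bernstein's inequality gives $|v_q|,|v_q'|\le T^{-5}$. The Paley–Wiener theorem and $S\ge c$ give $\|v_q\|^2\le CkT^{-10}\le1$. For $|t|\ge T$ we have $2k/|t|\le1/e$, and hence
$$|v_q(t)|\le e^{2-k}(2k/t)^2\le\varepsilon^2/t^2.$$
By (12), $v_q\ge w_0:=e^{-C\ell\ln T}$ on $[1/4,1]$.

Suppose $h\in\mathcal E$ has past $q$ and $z\in[-1,1]$. We claim that $h+zv_q$ also has past $q$. For frames $s\le-T$ this follows from (d). For frames $-T<s\le0$, we show that for every $i$
$$|v_q(s)|\le T^{-5}|\gamma(s)-\theta_i|/u.\tag{13}$$
This is immediate if $|\gamma(s)-\theta_i|\ge u$.

Otherwise, move from $s$ in the direction in which $|\gamma-\theta_i|$ decreases. By (b) we reach a crossing within distance $|\gamma(s)-\theta_i|/u$, and by (a) we do not pass time 0. Condition (b) also makes crossings transversal and at least $cT^{-5}>\varepsilon$ apart. Both frames flanking this crossing therefore belong to $Z$. One of them lies between $s$ and the crossing, possibly at $s$. Since $v_q$ vanishes there, (13) follows.

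The right side of (13) is at most $(2/T)\big||h(s)|-\sqrt{\theta_i}\big|$. This proves the claim.

*Step 3: the cost of the hidden crossing.* Fix such an $h$ and the seed. The path $h+zv_q$ passes from state 1 to state 2 at a time $\tau(z)\in(0.4,0.6)$. Implicit differentiation shows that $\tau$ is monotone with $|\tau'(z)|\ge cw_0$.

List the probes that the policy would make after time 0 if state 1 continued. This list does not depend on $z$. Let $x=\lfloor c'\sqrt{w_0/\varepsilon}\rfloor$, which tends to infinity. If $W<x$, then fewer than $x$ probes precede $\tau(z)$, and the next probe comes within $x$ frames. So $\tau(z)$ lies at most $x\varepsilon$ before one of the first $x$ listed probes.

The set of such $z$ has measure at most $Cx^2\varepsilon/w_0$, which is at most $1/2$ for small $c'$. Hence $W(h+zv_q)$ has mean at least $x/2$ over each of $[-1,0]$ and $[0,1]$.

Let $\mathcal E_q$ be the part of $\mathcal E$ with past $q$. For fixed $q$ the function $v_q$ is deterministic, so (3) and Step 2 give
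$$E\big[W\mathbf 1_{\{\text{past}=q\}}\big]\ge e^{-1/2}E\big[W(h+zv_q)\mathbf 1_{\mathcal E_q}\mathbf 1_{\{z\langle h,v_q\rangle\le0\}}\big].$$
Average over $z\in[-1,1]$ and sum over $q$. We obtain $EW\ge x\Pr(\mathcal E)/8$. Since $\ell\ln T=o(L^\beta)$, the result follows from (11). ■

*Theorem 4:* If $\Lambda>1$, the algorithm of Section II-A, with a suitable table and parameters, has loss at most $\sqrt\varepsilon\,e^{-cL^\beta}$.

*Proof:* Fix $\lambda'\in(2/\pi,\lambda)$. Take $d$ from Lemma 3 and $k$ from Lemma 4. Let $T$ be a multiple of $k$ nearest to $c_1L$. For small $c_1$, there is $0<c_2<1/4$ such that, with the constants of Lemma 4,
$$2T^2e^{-cT}+4T^2\varepsilon^{1/3}e^{CT}\le w:=\varepsilon^{c_2}.\tag{14}$$
Put $G=e^{c_3L^\beta}$, $k_2=\lceil1/(G\sqrt\varepsilon)\rceil$ and $k_1=k_2\lceil G^2\rceil$. For small $c_3$ we have $w\le G^{-2}$ and $k_1\varepsilon\le\varepsilon^{1/3}$.

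Call a path *good at* an integer $j\ge T$ if the following hold.

(a) Its entire extension satisfies $|h(z)|,|h'(z)|\le Te^{|\mathrm{Im}\,z|}$ for $|z-j|\le T$.

(b) Each of the $k$ equal parts of $[j-T,j]$ has the property in Lemma 3.

(c) No crossing occurs during a regular scan contained in $[j-T,j]$.

Since $E|h(z)|^2\le e^{2|\mathrm{Im}\,z|}$, Cauchy's formula and Gaussian tails bound the failure probability of (a) by $CT^2e^{-cT^2}$. Condition (b) fails with probability at most $ke^{-cT^\beta}$. Condition (c) fails with probability at most $CT/k_1\le CT\sqrt\varepsilon$. Decreasing $c_3$ makes the total at most $G^{-4}$.

For each record at $j$ produced by a good path, choose one such path and let $\hat\gamma_j$ be its squared modulus. Use the zero forecast in all other cases.

Suppose the actual path is good at $j$, and let $\tau$ be a point supplied by (b). By (6) and $|h'|\le T$, the state is constant within $\varepsilon^{1/3}$ of each of $\tau\pm d$. Hence two consecutive regular scans starting within $2d$ of $\tau$ have different outputs. Let $z_\tau$ be the start of the first.

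Both the actual and the chosen path cross the same threshold between these scans. Therefore $|\gamma(z_\tau)-\hat\gamma_j(z_\tau)|\le4T^2\varepsilon^{1/3}$. The points $z_\tau$ are $d$-separated and remain in their parts of $[j-T,j]$. Also $\gamma$ extends to the entire function $h(z)\overline{h(\bar z)}$, and likewise for $\hat\gamma_j$. Lemma 4 and (14) give
$$|\gamma-\hat\gamma_j|\le w\quad\text{on }[j,j+1].\tag{15}$$

On a good path, step 2 of the algorithm starts a scan only if $\gamma$ is within $3w$ of a threshold. At a given frame this has probability at most $6rw$. Scans thus occupy, in expectation, at most
$$\frac C{k_1\varepsilon}+\frac{C(w+G^{-4})}{k_2\varepsilon}\le\frac{C'}{G\sqrt\varepsilon}$$
frames per unit time.

Every other mistake lies between a crossing and the first scan starting after it. This delay never exceeds $k_1$ frames. Let $t$ be the first multiple of $k_2\varepsilon$ after a crossing of $\theta_i$. If the path is good at $\lfloor t\rfloor$, then $|\gamma(t)-\theta_i|\le2T^2k_2\varepsilon\le w$. By (15) a scan starts at $t$, so the delay is at most $k_2$ frames.

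Lemma 1 and Cauchy–Schwarz bound the expected number of these mistakes per unit time by
$$\lambda k_2+Ck_1G^{-2}\le C'/(G\sqrt\varepsilon).$$
There are $1/\varepsilon$ frames per unit time, so the loss is at most $C\sqrt\varepsilon/G$. ■

*Corollary 1:* In the model of Section II, as $\varepsilon\to0$,
$$\mathrm{Loss}^*(\varepsilon)=\begin{cases}\Theta(\sqrt\varepsilon),&\Lambda<1,\\[2pt]\sqrt\varepsilon\,\exp\!\big(-\Theta((\ln\frac1\varepsilon)^\beta)\big),&\Lambda>1.\end{cases}$$
Pursuit is optimal up to a constant factor in the first case and is not in the second. If $\beta<1$, and in particular in Jakes fading, then $\mathrm{Loss}^*(\varepsilon)=\varepsilon^{1/2+o(1)}$ for every rate set, including those with $\Lambda=1$. If $\beta=1$ and $\Lambda>1$, then $\mathrm{Loss}^*(\varepsilon)\le\varepsilon^{1/2+c}$.

*Proof:* Combine Theorems 1–4, noting that $L^\beta=o(L)$ when $\beta<1$. ■

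## IV. Numerical Results

For Jakes fading, (2) becomes $\Lambda=\sqrt{\pi/2}\sum_i\sqrt{\theta_i}\,e^{-\theta_i}$. One threshold contributes at most $\sqrt{\pi/(4e)}\approx0.54$, at $\theta_i=1/2$. Two thresholds near half the mean SINR therefore suffice for $\Lambda>1$.

Table I evaluates $\Lambda$ for six rates, the number used in [1]. That paper does not list its thresholds, so we take $\theta_{i+1}=2\theta_i$ as an illustration. Pursuit has optimal order at the lowest and highest mean SINR shown, and can be beaten by an unbounded factor at the values between.

| Mean SINR above lowest threshold (dB) | $\theta_1$ | $\Lambda$ | Pursuit has optimal order |
|---|---|---|---|
| 0 | 1 | 0.75 | yes |
| 3 | 1/2 | 1.29 | no |
| 12 | 1/16 | 2.41 | no |
| 24 | 1/256 | 1.24 | no |
| 30 | 1/1024 | 0.65 | yes |

TABLE I. Crossing ratio in Jakes fading for six thresholds spaced by 3 dB.

The 2 GHz carrier and 0.667 ms frames of [1] give $\varepsilon\approx0.0078$ per km/h. We have not estimated the constants in the theorems, so the table classifies the limit of slow fading and does not predict a gain at a particular speed.

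## V. Conclusions

For a fixed finite rate set with sharp thresholds, pursuit learning attains the best possible loss exponent in slow Jakes fading. Other ACK/NACK policies gain at most a constant factor when threshold crossings are rarer than Nyquist samples. When crossings are more frequent, the best gain is $\exp(\Theta(\sqrt{\ln(1/\varepsilon)}))$.

By comparison, feeding back the state of the preceding frame loses at most $R_r\lambda\varepsilon$. Omitting that feedback, as proposed in [1], therefore raises the least loss from $O(\varepsilon)$ to $\varepsilon^{1/2+o(1)}$ in this model.

At $\Lambda=1$ we have determined only the exponent, and only for $\beta<1$. The forecast table is shown to exist, with no claim of efficient computation. The lower bounds do not cover smooth frame error curves, for which acknowledgments also carry information between crossings.
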